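# A Distributed Economic Dispatch Algorithm with a Network-Independent, Minimax-Optimal Convergence Factor under Compressed Communication

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study economic dispatch with quadratic costs, capacity limits and a strictly feasible demand. The agents communicate over two fixed, synchronous directed networks with a common root, and each sends one compressed scalar per network and round. For this setting, Chen, Wang, Peng and Liu give a linear convergence factor that tends to one as the network grows, the costs become ill-conditioned, or the compression becomes coarse. We construct a deterministic algorithm whose messages take $M$ values and whose error after $k$ rounds is at most $M^{-k+O(\sqrt k)}$. Every compressor with relative error below one supports $M=2$. Hence one-bit messages give the asymptotic factor $1/2$, whatever the network, the cost coefficients and the compression rate. The network and the costs enter only lower-order terms, which are bounded explicitly. Among deterministic algorithms, $1/M$ is optimal in the worst case over networks. On each individual network the optimal worst-case factor is $M^{-\chi}$, where $\chi\in[1,2]$ is the rate at which that network can add integers. The factor $1/M$ also holds for arbitrary strongly convex costs at almost every demand.**

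***Index Terms*—Economic dispatch, compressed communication, directed networks, optimal convergence rate, data-rate limits.**

## I. Introduction

A microgrid must repeatedly divide its load among many distributed energy resources (DERs) at the least total cost. This is the economic dispatch (ED) problem. Costs, capacities and loads are known only locally, and the links between the DERs have limited bandwidth. The accuracy gained per round of communication is therefore a basic measure of a dispatch algorithm.

Most distributed ED algorithms combine consensus on the incremental cost with tracking of the power mismatch [2], [3], in the manner of push-pull gradient methods [4]. Another approach bisects the incremental cost [5], which requires a network-wide exchange for each bit of accuracy.

Linear convergence is known to survive compression. On directed networks this has been shown for general compressors [6], [7] and for dynamic quantizers [8], [9], with one-bit messages in [8]. General schemes for quantizing a linearly convergent method are given in [10], [11]. On peer-to-peer networks, the factors guaranteed in these works depend on the topology and on the conditioning of the costs. The recent one-bit allocation method of [12] preserves the power balance at every step, but with a fixed step size it reaches only a neighborhood of the optimum.

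Sharp factors are known for a single worker and a server with an unquantized downlink. In that setting Lin, Kostina and Hassibi [13] obtain, up to the covering efficiency of the quantizer, the larger of the unquantized factor and $2^{-B}$, with $B$ bits per coordinate. They also prove a converse for a class of gradient methods.

The closest work is that of Chen, Wang, Peng and Liu [1]. It treats quadratic costs with capacity limits, any compressor with relative error $\varphi<1$, and two directed networks with a common root. For $N$ agents, the factor stated in [1, Theorem 1] is never smaller than

$$\max\Big\{\varphi,\ 1-\frac{\underline\gamma^2}{8N\bar\gamma^2}\Big\},\tag{1}$$

where $\bar\gamma/\underline\gamma$ is the condition number of the costs (see Remark 3). Two questions arise. *1) Must the convergence factor deteriorate with the network, the costs or the compression rate at all? 2) What is the best factor for a given message size?*

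We answer both questions with a new algorithm, which replaces neighbor averaging by exact sums of short integers along spanning trees. The contributions are as follows.

1) Under the assumptions of [1], messages with $M$ values give the asymptotic factor $1/M$, and $M=2$ is available for every $\varphi<1$. Theorem 1 gives an explicit bound for every accuracy, including when the optimum lies exactly on capacity limits. Theorem 2 extends the factor to strongly convex costs, for every strictly feasible demand if the costs are twice continuously differentiable and for almost every such demand otherwise.

2) Theorem 3 identifies the optimal worst-case factor of deterministic algorithms on every admissible network. It lies between $1/M^2$ and $1/M$. It equals $1/M$ whenever some agent transmits on only one of the two networks.

Several ingredients are borrowed. Digit-serial addition on trees is classical [14], and the capacity of network-wide summation is studied in [15]. Modulo quantization was used for decentralized optimization in [16], and quantized curvature information in [17]. Safeguarded secant and Newton methods are standard [18], including for the centralized form of our problem [19]. The lower bounds are counting arguments in the tradition of [20]. What is added here is a scheme in which learning the slope, checking each step and passing the capacity limits together take a vanishing fraction of the rounds.

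Notation: $(x)_+=\max\{x,0\}$. Sums over $i$ run over all agents. A quantity is *public* if every agent knows it.

## II. Problem Formulation and Preliminaries

### A. Graph Theory

There are $N\ge2$ agents. They communicate in synchronous rounds over two fixed directed graphs $\mathscr G_a$ and $\mathscr G_b$, whose self-loops are ignored. The following is Assumption 1 of [1].

*Assumption 1:* Some agent, called the root, has a directed path to every agent in $\mathscr G_a$ and a directed path from every agent in $\mathscr G_b$.

Fix a shortest-path tree directed away from the root in $\mathscr G_a$ and one directed toward the root in $\mathscr G_b$. Their heights are $h_a,h_b\in[1,N-1]$. Each agent knows $N$, $h_a$, $h_b$, and its own level and neighbors in the two trees.

*Remark 1:* These data can be set offline, as are the topology-dependent gains in [1]. They can also be learned if each agent knows $N$, its label in $\{1,\dots,N\}$ and the labels of its in-neighbors. Each agent repeatedly broadcasts on both graphs the $2N^2$-bit table of edges known to it. After $N-1$ repetitions the root knows both graphs, and after $N-1$ more every agent does. This one-time cost of at most $4N^3$ rounds changes no convergence factor below.

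### B. Optimization Problem

The ED problem is

$$\min\ \sum_i f_i(p_i)\quad\text{s.t.}\quad\sum_ip_i=\sum_ip_i^d,\qquad p_i^{\min}\le p_i\le p_i^{\max}.\tag{2}$$

The cost $f_i$, the limits and the demand $p_i^d$ belong to agent $i$. As in [1], we assume throughout that the demand is strictly feasible:

$$\sum_ip_i^{\min}<\sum_ip_i^d<\sum_ip_i^{\max}.\tag{3}$$

Each $f_i$ is strongly convex with modulus $1/\gamma_i$ on an open interval containing its capacity range. The main case is that of *quadratic costs*, $f_i(p)=a_ip^2+b_ip+c_i$ with $a_i>0$ and $\gamma_i=1/(2a_i)$.

For a price (incremental cost) $\lambda$, let $p_i(\lambda)$ minimize $f_i(p)-\lambda p$ over the capacity range. This function is nondecreasing and $\gamma_i$-Lipschitz. Let $\lambda_i^{\min}$ be the right derivative of $f_i$ at $p_i^{\min}$, and $\lambda_i^{\max}$ the left derivative at $p_i^{\max}$. Then $p_i(\lambda)=p_i^{\min}$ for $\lambda\le\lambda_i^{\min}$, and $p_i(\lambda)=p_i^{\max}$ for $\lambda\ge\lambda_i^{\max}$.

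Let $\lambda^\star$ be the smallest solution of $\sum_ip_i(\lambda)=\sum_ip_i^d$, which exists by (3). The optimal dispatch is $p_i^\star=p_i(\lambda^\star)$. In [1], some DER is assumed to lie strictly between its limits at the optimum, which makes the price unique. We do not need this assumption.

### C. Compression Mechanism

In each round, each agent broadcasts one scalar on each graph through a compressor satisfying

$$|C_\varphi(x)-x|\le\varphi|x|,\qquad\varphi\in[0,1).\tag{4}$$

Such a compressor preserves signs. The inputs $\pm1$ therefore convey one bit without error, even if $\varphi$ is unknown.

If a bound $\bar\varphi\in[\varphi,1)$ is known, take $\vartheta>(1+\bar\varphi)/(1-\bar\varphi)$. The inputs $1,\vartheta,\dots,\vartheta^{M-1}$ have disjoint output ranges, so they convey one of $M$ symbols. Thus (4) alone does not limit the information in a message, and the resource to be counted is the alphabet size.

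We fix an integer $M\ge2$ and let every message be one of $M$ symbols. Silence, if used, counts as a symbol. Put

$$B=\log_2M,\qquad \ell=h_a+h_b+\lceil\log_MN\rceil\ge3.\tag{5}$$

### D. Objective

After round $k$, agent $i$ outputs a price $\lambda_{i,k}$ and a power $p_{i,k}$. Define

$$e_k=\max_i|\lambda_{i,k}-\lambda^\star|+\sum_i|p_{i,k}-p_i^\star|.$$

The goal is to minimize the *convergence factor* $\limsup_{k\to\infty}e_k^{1/k}$. As in [1], local arithmetic is exact.

## III. Distributed Algorithm Design and Analysis

### A. Compressed Distributed Optimization Algorithm

All communication consists of *summations*. In a summation of length $n$, agent $i$ supplies an integer in $\{0,\dots,M^n-1\}$, and every agent learns the total. We use summations in two ways.

A *vote* is a summation of length one with inputs $0$ or $1$. It decides whether a local condition holds at every agent.

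An *estimate* $\mathrm{Est}(w_i;w_0,\rho,\eta)$ approximates the sum $w=\sum_iw_i$ of private real numbers. It requires public numbers $w_0$ and $\rho\ge\eta>0$ with $|w-w_0|\le\rho$. Set $n=\lceil\log_M(3N\rho/\eta)\rceil$. The agents sum the residues of $\lfloor Nw_i/\eta\rfloor$ modulo $M^n$. They return $\hat w=\eta Z/N$, where $Z$ is the integer that is congruent to this total modulo $M^n$ and satisfies $\eta Z/N\in(w_0-2\rho,w_0+\rho]$.

Let $R$ be the smallest of $1,2,4,\dots$ that is at least $|\lambda_i^{\min}|$, $|\lambda_i^{\max}|$ and $\gamma_i$ for every $i$. Define the scaled deficits

$$r_i(\lambda)=\frac{p_i^d-p_i(\lambda)}{NR}+\frac{(-R-\lambda)_+}{N},\qquad r(\lambda)=\sum_ir_i(\lambda).\tag{6}$$

The second term of $r_i$ only serves to provide a starting point. A pair $(x,\delta)$ with $x\ge-3R$ and $\delta>0$ is *certified* if

$$\delta\le r(x)\le2\delta.\tag{7}$$

Its *depth* is $\log_2(2R/\delta)$. The algorithm maintains a public certified pair and increases its depth by two kinds of steps.

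**Safe step.** Put $\delta'=\delta/4$. To probe a point $y>x$, compute

$$\hat r=\mathrm{Est}\big(r_i(y);\,0,\ 2\delta+y-x,\ \delta'/8\big).$$

The point is *high* if $\hat r>15\delta'/8$, *low* if $\hat r<9\delta'/8$, and a *hit* otherwise.

Probe $x+\delta,\ x+2\delta,\ x+4\delta,\dots$ until a point is not high. If that point is low, bisect between $x$ and it. A high midpoint replaces the left end, and a low midpoint replaces the right end. At the first hit $y$, replace $(x,\delta)$ by $(y,\delta')$.

**Fast steps.** Suppose a safe step has moved from $(x^-,4\delta_0)$ to $(x_0,\delta_0)$. We call $x^-$ the *anchor*. With $s=x_0-x^-$, agent $i$ stores

$$\Delta_i=r_i(x^-)-r_i(x_0),\qquad g_i=\Delta_i/s.$$

Put $\hat\Delta_0=0$, $\eta_0=7\delta_0$, and $\eta_j=2^{-j\ell}\delta_0/16$ for $j\ge1$. From the current pair $(x,\delta)$, fast step $j$ computes

$$\begin{cases}\delta'=2^{-j\ell}\delta,\\ \hat\Delta_j=\mathrm{Est}(\Delta_i;\hat\Delta_{j-1},\eta_{j-1},\eta_j),\\ \hat r=\mathrm{Est}(r_i(x);0,2\delta,\delta'/8),\\ y=x+s\,(\hat r-\tfrac32\delta')/\hat\Delta_j.\end{cases}\tag{8}$$

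The step is *accepted* if a vote confirms that

$$|r_i(y)-r_i(x)+g_i(y-x)|\le\frac{\delta'}{4N}\quad\text{for all }i.\tag{9}$$

Otherwise it is *rejected*.

**Algorithm 1: Certified Secant Dispatch**

► **Initialization**:
1. Find $R$ by voting on $1,2,4,\dots$ in turn.
2. Set $(x,\delta)=(-3R,2R)$.

► **Loop** (one pass is called a *run*):
1. Perform one safe step.
2. Perform fast steps $j=1,2,\dots$, replacing $(x,\delta)$ by $(y,\delta')$ after each acceptance.
3. At the first rejection, keep $(x,\delta)$ and start a new run.

► **Output**: in every round after initialization, $\lambda_{i,k}=x$ and $p_{i,k}=p_i(x)$.

*Remark 2:* Fast step $j$ gains $j\ell$ bits of accuracy, and only one of its three summations has a length that grows with $j$. The individual deficits need not tend to zero, but their sum does, so residues suffice. The slope is frozen during a run, so each step only refines it by about $\ell$ bits. The step is checked locally through (9), because evaluating $r(y)$ afresh would double the leading cost. The algorithm has no step size and keeps no estimate for individual neighbors.

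### B. Supporting Lemmas

The lemmas are proved in Appendix A. Define

$$\kappa=\sup_{-3R\le\lambda<\lambda^\star}\frac{\lambda^\star-\lambda}{r(\lambda)},\qquad\tau=(2\log_2\kappa+9)(2\ell+\log_2\kappa+8).\tag{10}$$

The agents do not need to know these numbers. For quadratic costs, we call $-R$ and the numbers $\lambda_i^{\min},\lambda_i^{\max}$ the *kinks*. There are at most $2N+1$ of them. Every $r_i$ is affine on any interval with no kink in its interior.

*Lemma 1:* Under Assumption 1, a summation of length $n$ can be performed in $n+\ell-1$ rounds. In particular, a vote takes $\ell$ rounds.

*Lemma 2:* The estimate is well defined, satisfies $|\hat w-w|\le\eta$, and takes at most $\log_M(\rho/\eta)+2\ell$ rounds.

*Lemma 3:* The function $r$ is nonincreasing and $1$-Lipschitz, and its smallest zero is $\lambda^\star\in(-R,R)$. In particular, $\kappa\ge1$. The pair $(-3R,2R)$ is certified, and every certified pair satisfies

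$$0<\lambda^\star-x\le2\kappa\delta,\qquad\sum_i|p_i(x)-p_i^\star|\le2NR\delta.\tag{11}$$

For quadratic costs, $\kappa<\infty$. If moreover $p_i^{\min}<p_i^\star<p_i^{\max}$ for some $i$, then

$$\kappa\le NR\max\Big\{2a_i,\ \frac{4R}{p_i^\star-p_i^{\min}}\Big\}.\tag{12}$$

*Lemma 4:* If $\kappa<\infty$, a safe step from a certified pair ends within $\tau$ rounds at a certified pair with a larger price.

*Lemma 5:* Let $g=\sum_ig_i$. Fast step $j$ takes at most $j\ell/B+10\ell$ rounds. It produces $y>x$ with

$$\tfrac54\delta'\le r(x)-g(y-x)\le\tfrac74\delta'.\tag{13}$$

If it is accepted, $(y,\delta')$ is certified. If it is rejected and the costs are quadratic, there is a kink larger than the anchor, and the smallest such kink $t$ satisfies $r(t)>\delta'$.

### C. Convergence Analysis

The running time is controlled by the number of runs.

*Lemma 6:* Let $\kappa<\infty$, and let $L\ge1$ be an integer. If at most $m$ runs begin at depth less than $L$, then the depth is at least $L$ after

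$$K(L,m)=\frac LB+16\sqrt{m\ell L}+2\tau m+\ell\log_2(2R)\tag{14}$$

rounds.

*Proof:* See Appendix A. ∎

For quadratic costs, let $t^\star$ be the largest kink strictly below $\lambda^\star$, and put $L_0=\log_2(2R/r(t^\star))>0$.

**Theorem 1:** *Let Assumption 1 and (3) hold, and let the costs be quadratic. For an integer $L\ge1$, put*

$$m=\min\{L,\ \ L_0+3,\ \ 3N(2\ell+\log_2L)\}.\tag{15}$$

*Then Algorithm 1 satisfies*

$$e_k\le4R(\kappa+NR)\,2^{-L}\qquad\text{for all }k\ge K(L,m).\tag{16}$$

*Consequently $e_k\le M^{-k+O(\sqrt k)}$, where the implied constant depends on the instance, and*

$$\limsup_{k\to\infty}e_k^{1/k}\le\frac1M.$$

*With $M=2$, this holds for every compressor satisfying (4), and neither the algorithm nor the bound depends on $\varphi$.*

*Proof:* See Appendix B. ∎

Each entry of (15) has its own role. Apart from initialization, the first gives $O(\tau L)$ rounds at every accuracy, which is polylogarithmic in $\kappa$. The second gives $O(L+\tau(L_0+1))$ rounds, so the network delay is added to the number of required bits instead of multiplying it. The third keeps the leading term $L/B$ uniformly in the distance between $\lambda^\star$ and the kinks, as long as $\kappa$ and $R$ stay bounded.

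*Remark 3:* In the notation of [1], the factor stated there is $1-\underline\gamma u^Tv\,\epsilon/(2N^2)$, where $\underline\gamma=\min_i\gamma_i$, $\bar\gamma=\max_i\gamma_i$ and $u^Tv\le N^2$. Equations (32) and (36) of [1] give $m_2\ge2N\bar\gamma^2\zeta_3/\underline\gamma$. Condition (21) of [1] therefore forces $\epsilon\le\underline\gamma/(4N\bar\gamma^2)$. Its requirement $\epsilon\le m_4/m_3$ also forces $\underline\gamma u^Tv\,\epsilon/(2N^2)\le1-\varphi$. Together these prove (1).

We do not use inequality (22) of [1]. It bounds the slope of the total supply from below, which is not possible at prices where all DERs are saturated. The constant $\kappa$ takes its place and affects only lower-order terms.

The same algorithm handles nonquadratic costs.

**Theorem 2:** *Let Assumption 1 and (3) hold, with strongly convex costs as in Section II-B. Suppose that every $p_i(\cdot)$ has a left derivative at $\lambda^\star$ and that these derivatives are not all zero. Then Algorithm 1 has convergence factor at most $1/M$. The derivative condition holds*

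1) *for every total demand satisfying (3), if the costs are twice continuously differentiable;*
2) *for almost every total demand satisfying (3), with no smoothness assumption.*

*Proof:* See Appendix C. ∎

We turn to optimality. The lower bounds allow any deterministic algorithm with $M$-ary messages, even if each agent knows both graphs and all problem data except the demands of the others.

Let $S(n)$ be the least number of rounds in which a deterministic protocol performs a summation of length $n$ on the given graphs. Define the *summation rate*

$$\chi=\lim_{n\to\infty}\frac n{S(n)}.$$

For quadratic costs, call a cube of demands $\mathcal Q=\prod_i[\bar p_i^d,\bar p_i^d+\omega]$, $\omega>0$, *regular* if (3) holds on it and its total demands avoid the values $\sum_ip_i(t)$ at the kinks $t$. Apart from finitely many totals, every strictly feasible demand lies inside a regular cube.

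**Theorem 3:** *Let Assumption 1 hold, let the costs be quadratic, and let $\mathcal Q$ be a regular cube. Then $\chi$ exists and lies in $[1,2]$, and the following hold.*

1) *There is $c>0$ such that every deterministic algorithm has $\sup_{\mathcal Q}e_k\ge cM^{-\chi k}$ for all $k$.*
2) *If Algorithm 1 performs its summations by shortest protocols, then $\lim_k(\sup_{\mathcal Q}e_k)^{1/k}=M^{-\chi}$.*
3) *Suppose some agent has out-neighbors in only one of the two graphs. Then $\chi=1$. Moreover, for any deterministic algorithm and any fixed demands of the other agents in $\mathcal Q$, we have $\liminf_ke_k^{1/k}\ge1/M$ for almost every demand of that agent in $\mathcal Q$.*

*Proof:* See Appendix D. ∎

*Remark 4:* To leading order, dispatch with capacity limits thus takes as many rounds as adding $N$ numbers to the same precision. The tree protocol of Lemma 1 is optimal when $\chi=1$. On every other network it loses at most a factor of two in the leading term.

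## IV. Numerical Examples

The figures below are evaluated from the formulas. They are not simulation results.

### A. Case Study 1: Ten DERs

Take the data of [1, Table I], with a total demand of 240 kW. Here $N=10$ and $\underline\gamma/\bar\gamma=0.074/0.105$. By (1), the factor stated in [1] exceeds $0.9937$ for every network and every admissible choice of gains. This corresponds to more than 360 rounds per decimal digit. Theorem 1 with one-bit messages gives $\log_210\approx3.32$ rounds per digit asymptotically.

For these data, $R=32$, $\lambda^\star\approx7.39$, $t^\star=5.834$ and $L_0\approx8.2$. The proof of Theorem 1 shows that Algorithm 1 makes at most 11 runs on any admissible network. At moderate accuracy, the lower-order terms of (14) dominate. The comparison therefore concerns guaranteed asymptotic rates and says nothing about observed running times.

### B. Case Study 2: Extreme Topologies

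Suppose the two graphs are themselves the two spanning trees. A leaf of $\mathscr G_a$ transmits only on $\mathscr G_b$, so $\chi=1$. Hence, for every $N\ge2$, no factor below $1/M$ can be guaranteed under Assumption 1.

If both graphs are complete, each agent can send two digits per round to all the others. Then $\chi=2$, so both ends of the range in Theorem 3 occur.

## V. Conclusion

For quadratic ED with capacity limits on fixed directed networks with a common root, messages with $M$ values yield the convergence factor $1/M$. The topology and the cost coefficients affect only lower-order terms, and one-bit messages work at every compression rate. The factor is optimal for deterministic algorithms in the worst case over networks. It remains open whether the $O(\sqrt k)$ term can be reduced, and whether comparable rates hold with switching links or several coupled resources.

## Appendix A
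## Proofs of Lemmas 1–6

### A. Proof of Lemma 1

Every partial sum has at most $n'=n+\lceil\log_MN\rceil$ digits in base $M$. Number them $\nu=1,\dots,n'$, starting with the least significant.

An agent at level $h\ge1$ of the tree in $\mathscr G_b$ sends digit $\nu$ of its subtree sum in round $\nu+h_b-h$. It can do so because its children sent their digits $\nu$ one round earlier. It adds those digits, its own digit and its carry, sends the remainder modulo $M$, and keeps the quotient as the new carry.

The root obtains digit $\nu$ of the total in the same way and sends it on $\mathscr G_a$ in round $\nu+h_b$. Every agent forwards each digit one round after receiving it from its parent. The last digit reaches everyone by round $n'+h_b+h_a-1=n+\ell-1$. Each agent sends at most one symbol per graph and round. ∎

### B. Proof of Lemma 2

Let $Z=\sum_i\lfloor Nw_i/\eta\rfloor$. Then $w-\eta<\eta Z/N\le w$, so $\eta Z/N\in(w_0-2\rho,w_0+\rho]$. This confines $Z$ to a public half-open interval of length $3N\rho/\eta\le M^n$. Such an interval contains at most one integer of each residue class. The agents therefore recover $Z$, and $|\hat w-w|\le\eta$.

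By Lemma 1, the number of rounds is at most $\log_M(\rho/\eta)+\log_M3+\log_MN+\ell$. The claim follows from $\log_M3<2\le h_a+h_b$. ∎

### C. Proof of Lemma 3

On $(-\infty,-R]$, all $p_i$ are constant and $r$ has slope $-1$. On $[-R,\infty)$, $r$ is nonincreasing with Lipschitz constant at most $\sum_i\gamma_i/(NR)\le1$. By (3), $r(-R)>0>r(R)$. Hence the smallest zero of $r$ is $\lambda^\star\in(-R,R)$.

It follows that $0<r(-R)\le\lambda^\star+R<2R$. Thus $r(-3R)=2R+r(-R)\in[2R,4R]$, and the initial pair is certified.

A certified pair has $r(x)>0$. So $x<\lambda^\star$, and $\lambda^\star-x\le\kappa r(x)\le2\kappa\delta$. By monotonicity,

$$\sum_i|p_i(x)-p_i^\star|=\sum_i\big(p_i^\star-p_i(x)\big)\le NR\,r(x)\le2NR\delta.$$

For quadratic costs, the ratio in (10) is constant on $[t^\star,\lambda^\star)$, and $r\ge r(t^\star)>0$ to the left of $t^\star$. Hence $\kappa<\infty$. If DER $i$ is strictly between its limits, then for $-3R\le\lambda<\lambda^\star$,

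$$NR\,r(\lambda)\ge p_i^\star-p_i(\lambda)=\min\Big\{\frac{\lambda^\star-\lambda}{2a_i},\ p_i^\star-p_i^{\min}\Big\}.$$

Together with $\lambda^\star-\lambda\le4R$, this gives (12). ∎

### D. Proof of Lemma 4

Every probe is a valid estimate, because $|r(y)|\le2\delta+y-x$. By Lemma 2:

- a hit has $\delta'\le r(y)\le2\delta'$;
- a high point has $r(y)>7\delta'/4$, as does $x$ itself;
- a low point has $r(y)<5\delta'/4$.

Every $y\ge\lambda^\star$ is low. By (11), the doubling therefore stops at some $x+2^j\delta$ with $2^j<4\kappa$, after at most $\log_2\kappa+3$ probes.

During bisection, the values of $r$ at the two ends differ by more than $\delta'/2=\delta/8$. Since $r$ is $1$-Lipschitz, the interval stays longer than $\delta/8$. Its initial length is less than $4\kappa\delta$, so a hit occurs within $\log_2\kappa+6$ further probes.

Each probe has $\rho/\eta\le32(2+4\kappa)<2^8\kappa$. It takes at most $2\ell+\log_2\kappa+8$ rounds, and the total is at most $\tau$. ∎

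### E. Proof of Lemma 5

We argue by induction along the execution, so all earlier pairs are certified. Let $\Delta=\sum_i\Delta_i=sg$. Since $r(x^-)\in[4\delta_0,8\delta_0]$ and $r(x_0)\in[\delta_0,2\delta_0]$,

$$2\delta_0\le\Delta\le7\delta_0.\tag{17}$$

By Lemma 2 and induction on $j$, the slope estimates in (8) are valid and $|\hat\Delta_j-\Delta|\le\eta_j$. For $j\ge1$ this gives $\hat\Delta_j\ge\delta_0$ and $|1-\Delta/\hat\Delta_j|\le2^{-j\ell}/16$.

We also have $|\hat r-r(x)|\le\delta'/8$ and $\delta'\le\delta/8$. Hence $0<\hat r-\frac32\delta'<2\delta$, and so $y>x$. Now

$$r(x)-g(y-x)-\tfrac32\delta'=\big(r(x)-\hat r\big)+\Big(1-\frac{\Delta}{\hat\Delta_j}\Big)\big(\hat r-\tfrac32\delta'\big).$$

Each term on the right has absolute value at most $\delta'/8$, which proves (13). If the step is accepted, summing (9) and using (13) gives $\delta'\le r(y)\le2\delta'$.

The two estimates have ratios $\eta_{j-1}/\eta_j<2^{\ell+7}$ and $2^{j\ell+4}$. Including the vote, the step takes at most

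$$(3\ell+7)+(j\ell/B+2\ell+4)+\ell\le j\ell/B+10\ell$$

rounds, because $\ell\ge3$.

Finally, let the costs be quadratic and the step be rejected. If $(x^-,y)$ contained no kink, each $r_i$ would be affine on $[x^-,y]$ with slope $-g_i$, and the left side of (9) would vanish. So the smallest kink $t>x^-$ exists, and $t<y$.

If $t\le x$, then $r(t)\ge r(x)\ge\delta>\delta'$. If $t>x$, then $r$ is affine with slope $-g$ on $[x^-,t]$, and (13) gives

$$r(t)=r(x)-g(t-x)\ge r(x)-g(y-x)>\delta'.\qquad∎$$

### F. Proof of Lemma 6

Initialization takes $\log_2(2R)$ votes. A safe step adds $2$ to the depth, and an accepted fast step $j$ adds $j\ell$. Every rejection is followed by a safe step, so depth $L$ is reached after finitely many steps.

Let $J_q\ge0$ be the number of fast steps of run $q$ that begin at depth less than $L$. The steps $j<J_q$ were accepted and ended at depth less than $L$. Therefore

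$$\sum_q\frac{\ell J_q(J_q-1)}2\le L,\qquad\sum_qJ_q\le m+\sqrt{2mL/\ell}.\tag{18}$$

The second inequality follows from the first by Cauchy–Schwarz, since $(J_q-1)_+^2\le J_q(J_q-1)$.

By Lemmas 4 and 5 and $B\ge1$, the number of rounds after initialization is at most

$$\tau m+\sum_q\Big(\frac{\ell J_q(J_q-1)}{2B}+11\ell J_q\Big)\le\frac LB+11\sqrt{2m\ell L}+(\tau+11\ell)m.$$

Since $11\sqrt2<16$ and $\tau\ge18\ell$, (14) follows. ∎

## Appendix B
## Proof of Theorem 1

Consider the runs that begin at depth less than $L$. We show that each entry of (15) bounds their number. Then (16) follows from Lemma 6 and (11), because the depth never decreases.

*1) First entry.* The starting depths begin at $0$ and increase by at least $2$ per run. There are thus at most $\lceil L/2\rceil\le L$ such runs.

*2) Second entry.* All of these runs, except possibly the last, end in a rejection. Consider such a run, with anchor $x^-$ and starting depth $d$. Assign to it the smallest kink $t>x^-$. Lemma 5 gives $r(t)>0$, so $t\le t^\star$.

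Put $d(t)=\log_2(2R/r(t))\le L_0$. The anchor is certified, so $4R\,2^{-d}\ge r(x^-)\ge r(t)$. This means that

$$d\le d(t)+1.\tag{19}$$

Hence at most $(L_0+1)/2+1$ runs end in a rejection, and there are at most $L_0+3$ runs in total.

*3) Third entry.* Omit the last run, and group the others by their assigned kink. There are at most $2N+1$ groups. The anchors increase, so each group consists of consecutive runs.

Fix a group with kink $t$ and starting depths $d_1<d_2<\cdots$. Put $E_q=d(t)+1-d_q$, which is nonnegative by (19). Suppose run $q$ is rejected at fast step $J$ and run $q+1$ is in the same group. Then

$$E_q-E_{q+1}=2+\frac{\ell J(J-1)}2,\qquad E_{q+1}<J\ell+1.\tag{20}$$

The equality is the depth gained in run $q$. For the inequality, the rejected step aimed at depth $d_{q+1}+J\ell$, and this exceeds $d(t)$ because $\delta'<r(t)$.

We have $\ell(J-1)\le\ell J(J-1)/2\le L$. Applying (20) with $q=1$ gives

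$$E_2<L+\ell+1\le(2\ell+1)L.$$

If $E_{q+1}\ge2\ell+1$, then (20) forces $J\ge3$. In that case $E_q-E_{q+1}\ge J\ell+2>E_{q+1}$, so $E_{q+1}<E_q/2$. Hence at most $1+\log_2L$ indices $q\ge2$ have $E_q\ge2\ell+1$.

Since $E_q$ decreases by at least $2$ per run, at most $\ell+1$ indices have $0\le E_q<2\ell+1$. Counting the first run as well, the group has at most $\ell+3+\log_2L\le2\ell+\log_2L$ runs. The total number of runs is therefore at most

$$(2N+1)(2\ell+\log_2L)+1\le3N(2\ell+\log_2L).$$

*4) The factor.* For a fixed instance, $m\le L_0+3$, so $K(L,m)=L/B+O(\sqrt L)$. For large $k$, we may thus apply (16) with $L=Bk-O(\sqrt k)$. This gives $e_k\le M^{-k+O(\sqrt k)}$.

For $M=2$, symbols are decoded by their signs, so the execution is the same for every compressor satisfying (4). ∎

## Appendix C
## Proof of Theorem 2

Let $\mu_i$ be the left derivative of $p_i/(NR)$ at $\lambda^\star$, and let $\mu=\sum_i\mu_i>0$. The ratio in (10) is continuous on $[-3R,\lambda^\star)$ and tends to $1/\mu$ at $\lambda^\star$. Hence $\kappa<\infty$.

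Fix an integer $J\ge1$. We claim that every run with sufficiently small $\delta_0$ accepts its first $J$ fast steps. All limits below are taken as $\delta_0\to0$ with $J$ fixed.

By (11), $\lambda^\star-x^-\le8\kappa\delta_0$. Thus, uniformly for $\lambda\in[x^-,\lambda^\star]$,

$$r_i(\lambda)=r_i(\lambda^\star)+\mu_i(\lambda^\star-\lambda)+o(\delta_0).\tag{21}$$

The Lipschitz bound and (17) give $s\ge\Delta\ge2\delta_0$. Therefore $g_i=\mu_i+o(1)$ and $g=\mu+o(1)$.

Suppose the run has reached fast step $j\le J$. Then $\delta'\ge2^{-\ell J(J+1)/2}\delta_0$. By (13), $0<g(y-x)\le r(x)\le2\delta_0$, so $y-x=O(\delta_0)$. Using (21) at $x$, and then (13), we obtain

$$\mu(\lambda^\star-y)=r(x)-g(y-x)+o(\delta_0)\ge\tfrac54\delta'+o(\delta_0)>0$$

for small $\delta_0$. So $y<\lambda^\star$, and (21) also applies at $y$. It follows that

$$r_i(y)-r_i(x)+g_i(y-x)=(g_i-\mu_i)(y-x)+o(\delta_0)=o(\delta_0).$$

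Hence (9) holds for small $\delta_0$, which proves the claim.

All but finitely many runs therefore gain depth at least $J$. So at most $L/J+C_J$ runs begin at depth less than $L$, with $C_J$ independent of $L$. As $J$ is arbitrary, their number is $o(L)$. By Lemma 6, depth $L$ is reached in $L/B+o(L)$ rounds, and (11) gives the factor $1/M$.

For case 1), suppose $\lambda_i^{\min}<\lambda^\star\le\lambda_i^{\max}$. Then $p_i$ has left derivative $1/f_i''(p_i^\star)>0$ at $\lambda^\star$. Otherwise $p_i$ is constant immediately to the left of $\lambda^\star$. Not all $p_i$ can be constant there, because $\lambda^\star$ is the smallest clearing price.

For case 2), let $P=\sum_ip_i$. The prices at which some $p_i$ is not differentiable form a null set, and its image under the Lipschitz function $P$ is null. The image of $\{P'=0\}$ is also null, by the one-dimensional area formula. Every strictly feasible total demand outside these two images satisfies the derivative condition. ∎

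## Appendix D
## Proof of Theorem 3

*1) The summation rate.* Splitting each input into its low and high digits shows that $S(n+n')\le S(n)+S(n')$. By Fekete's lemma, $S(n)/n$ converges to its infimum. Lemma 1 shows that the limit is at most $1$.

Fix an agent $i_0$ and the inputs of all other agents. By induction on the rounds, everything the others see during $k$ rounds is determined by the symbols that $i_0$ sends to them. There are at most $M^{2k}$ such sequences. There are at most $M^k$ if $i_0$ has out-neighbors in only one graph.

A summation must distinguish all $M^n$ inputs of $i_0$. Hence $S(n)\ge n/2$ in general, and $S(n)\ge n$ in the second case. Thus $\chi\in[1,2]$, with $\chi=1$ in the second case. Also, $S(n)\ge n/\chi$ for all $n$.

*2) Regular cubes.* The total demands in $\mathcal Q$ lie strictly between the total supplies at two consecutive kinks. So on $\mathcal Q$, the price $\lambda^\star$ is an affine function of the total demand, with some slope $\xi>0$. The kink $t^\star$ is constant on $\mathcal Q$, and some fixed DER stays strictly between its limits. By compactness and (12), $L_0$ and $\kappa$ are bounded on $\mathcal Q$. The number $R$ does not depend on the demands.

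*3) Worst-case lower bound.* Given integers $z_i\in\{0,\dots,M^n-1\}$, run the dispatch algorithm with demands $p_i^d=\bar p_i^d+\omega M^{-n}z_i$. Then

$$\lambda^\star=\bar\lambda+\xi\omega M^{-n}\sum_iz_i$$

for a constant $\bar\lambda$. If $\sup_{\mathcal Q}e_k<\xi\omega M^{-n}/2$, every agent recovers $\sum_iz_i$ by rounding, so $S(n)\le k$.

For $n=\lfloor\chi k\rfloor+1$, however, $S(n)\ge n/\chi>k$. This proves statement 1) with $c=\xi\omega/(2M)$.

*4) Matching upper bound.* Summations are exact, so the sequence of steps in Algorithm 1 does not depend on the protocol that performs them. Keep $\ell$ as in (5), and consider the summations made until depth $L$ is reached.

The number of runs and the number of probes per safe step are bounded on $\mathcal Q$. By (18), there are therefore $O(\sqrt L)$ summations. Their total length is at most the running time of the tree implementation, which is $L/B+O(\sqrt L)$. Both bounds are uniform on $\mathcal Q$.

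For every $\varepsilon>0$ there is $C_\varepsilon$ such that $S(n)\le(1/\chi+\varepsilon)n+C_\varepsilon$ for all $n$. With shortest protocols, depth $L$ is thus reached in $L/(\chi B)+o(L)$ rounds, uniformly on $\mathcal Q$. Together with (11) and statement 1), this proves statement 2).

*5) Almost every demand.* Let $i_0$ have out-neighbors in only one graph, and fix the other demands. By step 1, the output $\lambda_{i,k}$ of an agent $i\ne i_0$ takes at most $M^k$ values as $p_{i_0}^d$ varies.

Let $0<\sigma<1/M$. The demands $p_{i_0}^d$ for which $e_k\le\sigma^k$ are covered by $M^k$ intervals of length $2\sigma^k/\xi$. The total lengths are summable in $k$. By the Borel–Cantelli lemma, almost every demand has $e_k>\sigma^k$ for all large $k$. Letting $\sigma$ increase to $1/M$ along a sequence proves statement 3). ∎
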